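\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Sampling Below the Analysis Sparsity:\\ The Noise Amplification of Polynomial-Time Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal of the analysis model may lie in a subspace whose dimension $b$ is far smaller than the number $k$ of its non-zero analysis coefficients. Recovery from $m\ll k$ measurements is then possible, but it may amplify the noise exponentially. We ask how small the exponent can be when the decoder runs in polynomial time. For every analysis operator with integer entries and every $m>b$, we construct a randomized polynomial-time scheme that samples in the transform domain and recovers each fixed real signal with high probability. For fixed $b$, the logarithm of its noise amplification is $O(\log(H\rho)+(k/m)\log N+\log^2N)$. Here $H$ bounds the arithmetic height of the subspace of the signal, $\rho$ bounds the row norms of the operator, and $N$ is polynomial in the problem size. The decoder locates the zeros of the analysis coefficients without decoding their values.

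For fixed $b$, the first two terms are optimal up to constant factors in the worst case over operators. This holds unconditionally for the second term. For the first it holds among polynomial-time schemes, assuming the hardness of learning with errors with a subexponential modulus. Under the same assumption, there is a family of operators on which every efficient scheme that samples independently of the operator loses a polynomial factor in the exponent.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In compressed sensing a signal $x\in\R^d$ is estimated from
\begin{equation}
y=Mx+e,
\end{equation}
where $M$ has $m\le d$ rows and $e$ is noise. In the synthesis model a single number, the sparsity, counts the active atoms and also bounds the dimension of the subspace that contains $x$. In the analysis model \cite{Nam} these roles belong to two different numbers. Given an operator $\Omega\in\R^{n\times d}$, one assumes that $\Omega x$ is supported on an unknown set $T$ of size at most $k$. The signal then lies in
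\begin{equation}
V=\ker\Omega_{T^C},\qquad b=\dim V,
\end{equation}
where $\Omega_{T^C}$ consists of the rows outside $T$. The manifold dimension $b$ can be much smaller than $k$. If $\Omega$ has $2d$ rows in general position, then $b=1$ corresponds to $k=d+1$. Under the two dimensional finite difference operator (2D-DIF), an image with two connected regions has $b=2$, while $k$ may be proportional to $d$.

Without noise, exhaustive search recovers all such signals from $2b$ measurements \cite{Nam}, and any fixed one from $b+1$ random measurements (compare \cite{Alberti}). The usual guarantees for tractable methods require on the order of $k\log(n/k)$ measurements \cite{CENR,NW}. Giryes \cite{Giryes} obtained guarantees of this kind by building the operator into the sampler. He takes $M=A\Omega$, with some additional direct samples of $x$, and lets a synthesis algorithm estimate $\Omega x$. In his experiments this needed more measurements than Gaussian sampling followed by an analysis algorithm. He attributed the gap to the loss of information about $b$.

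Between $b$ and $k$ measurements, recovery can be very sensitive to noise. Giryes, Plan and Vershynin \cite{GPV} showed that for the 2D-DIF operator with $b=2$, every estimator amplifies Gaussian noise by $\exp(\Omega(d/m))$. The same holds for a Gaussian operator with $n\ge2d$ and $b=1$. These bounds ignore computation. They leave open what an efficient method can achieve in this range, and whether the design of $M$ matters. We use the following measure. All logarithms are binary.

\begin{defn}[Noise amplification]\label{def:amp}
A scheme consists of a random matrix $M\in\Q^{m\times d}$, whose rows have Euclidean norm at most one, and a decoder that knows the random choices. It has amplification $K\in\mathbb{N}$ and failure probability $\theta$ on a class of signals if the following holds for every $x$ in the class and every rational $\epsilon>0$. With probability at least $1-\theta$, for all rational $y$ with $\norm{y-Mx}_\infty\le\epsilon$, the decoder maps $(y,\epsilon)$ to an estimate with
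\[
\norm{\hat x-x}_2\le K\epsilon .
\]
The scheme is efficient if sampling $M$ and decoding take time polynomial in $1/\theta$ and in the bit length of their inputs, which include $\Omega$.
\end{defn}

Thus $\log K$ is the number of extra bits of precision required of each measurement.

Lattice reduction is known to trade measurements for precision when the unknowns are discrete. This goes back to the subset sum problem \cite{LO}, and has been developed for regression \cite{GZ,GKZ} and for Fourier samples \cite{LV}. Such methods extract all the digits of the unknown vector from the samples. For cosparse signals this is wasteful. Even when $b=1$ and $\Omega$ has small integer entries, the direction of $x$ may take $d^2/4$ bits to write down, whereas $T$ takes only $n$ bits.

\subsection{Our Contribution}

We show that transform domain samples can be designed to reveal $T$ directly. For every integer operator and every $m>b$, Theorem~\ref{thm:main} gives an efficient scheme with
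\begin{equation}\label{eq:main}
\log K=O\left(\frac{m\log H+bk\log N}{m-b}+b\log\rho+b^2\log^2N\right).
\end{equation}
The parameters $H$, $\rho$ and $N$ are defined in Section~\ref{sec:scheme}. The signal is an arbitrary real point of $V$, and no frame bound or condition number enters. If $n=O(d)$, the entries of $\Omega$ are polynomially bounded and $b$ is fixed, then $b+1$ measurements give $\log K=O(d\log d)$. This is within a logarithmic factor of the exponent in \cite{GPV}.

For fixed $b$ the bound becomes
\begin{equation}\label{eq:fixed}
\log K=O\left(\log(H\rho)+\frac km\log N+\log^2N\right).
\end{equation}
Section~\ref{sec:lower} shows that neither of the first two terms can be reduced by more than a constant factor for all operators. For the second term this is a packing argument. For the first it follows, for efficient schemes, from the hardness of learning with errors (LWE) with a subexponential modulus. That bound holds even when $M$ is tailored to $\Omega$.

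Under the same assumption, the dependence of $M$ on $\Omega$ is essential. For the 2D-DIF operator written in an arbitrary well-conditioned rational basis, three of our measurements give $\log K=O(d\log d)$ on images with two regions. Any efficient scheme whose sampler is independent of the operator needs $d^{\Omega(1)}$ measurements to match this, even if its decoder knows the operator (Theorem~\ref{thm:universal}). In this regime, the ordering of the two sampling strategies observed in \cite{Giryes} is reversed.

Several ingredients are classical. Reading a set of locations from the denominator of a fraction is how Chinese remainder codes are decoded \cite{Mandelbaum,GRS}. Testing for zero modulo a random prime is fingerprinting \cite{KR}. Our outer loop is the decomposition of Frank and Tardos \cite{FT}. The work lies in applying these tools to a real signal with continuous degrees of freedom, under adversarial noise, without paying for the values of its coefficients.

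Section~\ref{sec:scheme} presents the scheme and its guarantees, Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Reading the Zeros in the Transform Domain}\label{sec:scheme}

Let $\Omega\in\Z^{n\times d}$, and let the integer $\rho\ge1$ bound the $\ell_1$-norms of its rows. A rational operator is brought to this form by scaling its rows, which does not change the model. The \emph{height} of a rational subspace $V$ is $H(V)=\det(U^{\top}U)^{1/2}$, where the columns of $U$ form a basis of the lattice $V\cap\Z^d$. For a line it is the length of its shortest non-zero integer vector. One has $H(V)=H(V^\perp)$ \cite{Schmidt}, so Hadamard's inequality gives
\begin{equation}\label{eq:hadamard}
H(\ker\Omega_{T^C})\le\rho^d .
\end{equation}

\begin{defn}[Problem $\cal P$]
We are given $\Omega$ and integers $b\ge1$, $1\le k\le n$ and $H\ge2$. The signal $x$ is an arbitrary real point of an unknown subspace $V=\ker\Omega_{T^C}$ with $|T|\le k$, $\dim V=b$ and $H(V)\le H$. The task is to choose $M$ and to estimate $x$ from its noisy samples.
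\end{defn}

Fix $b<m\le d$ and a failure probability $\theta$ such that $1/\theta\ge2$ is an integer. Put
\[
N=nd\,\lceil\log(H\rho)\rceil/\theta .
\]
We use two classical polynomial-time algorithms.
\begin{itemize}
\item \emph{Simultaneous approximation} \cite[Proposition 1.39]{LLL}. Given $c\in\Q^j$ and a rational $0<\eta<1$, one can find $z\in\Z^j$ and an integer $1\le t\le2^{j(j+1)/4}\eta^{-j}$ with $\norm{tc-z}_\infty\le\eta$.
\item \emph{Continued fractions} \cite[Section 5.1]{GLS}. Given a rational number and an integer $D\ge1$, one can find a nearest fraction with denominator at most $D$.
\end{itemize}

\subsection{The Sampling and Recovery Strategy}

Assign a different prime $p_i$ to each row of $\Omega$. For an integer vector $v$, consider the sample
\[
\sum_i\frac{(\Omega v)_i}{p_i}.
\]
Its reduced denominator is the product of those $p_i$ that do not divide $(\Omega v)_i$. If the primes are random, these are with high probability exactly the primes of the support. The primes can be short even when the coefficients are very long.

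A real signal has no denominators to read. We therefore use a few direct samples to write it as a combination of rational points of $V$, and read the support of each point in turn.

Let $s=\min\{b,\lfloor(m-b)/2\rfloor\}$, $s'=\max\{s,1\}$ and $r=m-b-s$. Set
\[
R_B=5b/\theta,\qquad H'=H(dR_B)^b,\qquad L=4\big\lceil(5H'/\theta)^{1/s'}\big\rceil,\qquad \beta=\rho+dR_B,\qquad R_C=\beta L .
\]
Let $J=N^{c_0}$, where the integer $c_0$ is an absolute constant fixed in the proof. Divide the first $nJ$ primes into $n$ disjoint pools of size $J$. All of them are at most $p_*=(2nJ)^2$. Make the following choices independently.
\begin{itemize}
\item For each $i\le n$, draw $p_i$ uniformly from the $i$-th pool and $h(i)$ uniformly from $\{1,\dots,r\}$. The only non-zero entry in column $i$ of $A\in\Q^{r\times n}$ is $A_{h(i),i}=1/p_i$.
\item Draw the entries of $B\in\Z^{b\times d}$ uniformly from $\{1,\dots,R_B\}$.
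\item Draw the entries of $C\in\Z^{s\times d}$ uniformly from $\{1,\dots,R_C\}$. This block is empty when $m=b+1$.
\item Draw $\xi$ uniformly from $\{0,\dots,J_0-1\}$, where $J_0=10b/\theta$.
\end{itemize}
We sample with
\begin{equation}\label{eq:M}
M=\frac1\mu\begin{bmatrix}A\Omega\\ \bar B\end{bmatrix},\qquad \bar B=\begin{bmatrix}B\\ C\end{bmatrix},\qquad \mu=n\rho+dR_C .
\end{equation}
The rows of $M$ have norm at most one, and $M$ has the two-block form introduced in \cite{Giryes}. The decoder is Algorithm~\ref{alg}. It uses the deterministic parameters
\[
k_0=\Big\lceil\frac{6k}{r}+\log\frac{5r}{\theta}\Big\rceil,\qquad D=Lp_*^{k_0},\qquad \kappa=2bd,\qquad \eta=\frac1{10\mu\kappa D^2},\qquad Q=\Big(\frac{2^b}{\eta}\Big)^{2b}.
\]

\begin{algorithm}
\caption{Signal Recovery from the Denominators of Transform Domain Samples}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\Omega$, the random choices, $\epsilon>0$, and $y$ with $\norm{y-Mx}_\infty\le\epsilon$.
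\ENSURE An estimate $\hat x$ of $x$.
\STATE Split $\mu y$ into $a\in\Q^r$ and $c\in\Q^{b+s}$ according to \eqref{eq:M}. Set $\tau=3J_0\mu\epsilon$ and $\hat x=0$.
\STATE Round each entry of $c$ down to the grid $\tau(\Z+\xi/J_0)$.
\WHILE{$\norm{c}_\infty>\tau Q/\eta$}
\STATE Apply simultaneous approximation to $c/\norm{c}_\infty$ with accuracy $\eta$, obtaining $t$ and $z=(z_B,z_C)\in\Z^b\times\Z^s$. Set $\alpha=\norm{c}_\infty/t$.
\STATE For each $j\le r$, let $\phi_j$ be a fraction nearest to $a_j/\alpha$ with denominator at most $D$.
\STATE Set $S=\{i:\ p_i\text{ divides the reduced denominator of }\phi_{h(i)}\}$.
\STATE Solve $\Omega_{S^C}v=0$, $Bv=z_B$. If there is no unique solution, stop.
\STATE Update $\hat x\leftarrow\hat x+\alpha v$, \ $c\leftarrow c-\alpha z$, \ $a\leftarrow a-\alpha\phi$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees for a General Integer Operator}

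The first lemma says that $B$ provides well-conditioned coordinates on $V$.

\begin{lem}[Coordinates on the subspace]\label{lem:B}
With probability at least $1-\theta/5$,
\begin{equation}\label{eq:B}
\norm{v}_2\le\kappa\norm{Bv}_\infty\qquad\text{for all }v\in V.
\end{equation}
\end{lem}

\begin{proof}
Condition on all rows of $B$ except the $j$-th row $B_j$, and choose a unit vector $\nu_j\in V$ orthogonal to them. Some coordinate of $\nu_j$ has magnitude at least $d^{-1/2}$. Given the other entries of $B_j$, at most one value of its entry in this coordinate gives $|\langle B_j,\nu_j\rangle|<1/(2\sqrt d)$. Hence, except with probability $b/R_B=\theta/5$, we have $|\langle B_j,\nu_j\rangle|\ge1/(2\sqrt d)$ for all $j$. The vectors $\nu_j$ then form a basis of $V$, and
\[
v=\sum_j\frac{(Bv)_j}{\langle B_j,\nu_j\rangle}\,\nu_j\qquad(v\in V).
\]
This gives \eqref{eq:B}.
\end{proof}

A point of $V$ with integer coordinates $Bv$ is rational, with denominator at most $H'$. The block $C$ lowers this bound to about its $s$-th root. This is why the coefficient of $\log H$ in \eqref{eq:main} is bounded once $m\ge2b$.

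\begin{lem}[Small denominators]\label{lem:C}
Fix $B$ satisfying \eqref{eq:B}. With probability at least $1-\theta/5$ over $C$, every $v\in V$ with
\[
Bv\in\Z^b\qquad\text{and}\qquad\dist_\infty(Cv,\Z^s)\le\frac1{2L}
\]
satisfies $\ell v\in\Z^d$ for some integer $1\le\ell<L$.
\end{lem}

\begin{proof}
Consider the group $\{v\in V:Bv\in\Z^b\}/(V\cap\Z^d)$. Its order is $|\det(BU)|=H(V)\,|\det(BU_0)|$, where $U$ is a lattice basis and $U_0$ is an orthonormal basis of $V$. By Hadamard's inequality this is at most $H'$. If $s=0$ then $L>H'$, and we are done.

Let $s\ge1$, and let $v$ represent a class of order at least $L$. We claim that
\begin{equation}\label{eq:far}
\dist_\infty(jv,\Z^d)\ge1/\beta\qquad\text{for all integers }0<|j|<L.
\end{equation}
Otherwise $jv-u\in\Z^d$ for some $u$ with $\norm{u}_\infty<1/\beta$. Both $\Omega_{T^C}u$ and $Bu$ are then integer vectors with entries smaller than one in magnitude, so they vanish. Thus $u\in V$, and $u=0$ by \eqref{eq:B}. This contradicts the order of $v$.

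Let $g$ be a row of $C$. Summing a geometric series in a coordinate that realizes \eqref{eq:far} gives
\[
\big|\mathbb{E}\,e^{2\pi\mathrm{i}j\langle g,v\rangle}\big|\le\frac{\beta}{2R_C}=\frac1{2L}\qquad(0<|j|<L).
\]
The Fej\'er kernel $F(w)=\big|L^{-1}\sum_{j=0}^{L-1}e^{2\pi\mathrm{i}jw}\big|^2$ is at least $4/\pi^2$ when $\dist(w,\Z)\le1/(2L)$. Expanding the square,
\[
\Pr\Big[\dist(\langle g,v\rangle,\Z)\le\frac1{2L}\Big]\le\frac{\pi^2}4\,\mathbb{E}F(\langle g,v\rangle)\le\frac{\pi^2}4\Big(\frac1L+\frac1{2L}\Big)\le\frac4L .
\]
The rows of $C$ are independent, and this event depends on $v$ only through its class. A union bound over the classes gives a failure probability of at most $H'(4/L)^s\le\theta/5$.
\end{proof}

\begin{thm}[Efficient recovery from transform domain samples]\label{thm:main}
Consider Problem $\cal P$ with $b<m\le d$. The matrix \eqref{eq:M} and Algorithm~\ref{alg} form an efficient scheme with failure probability $\theta$ and amplification $K$, where
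\[
\log K=O\left(\frac{m\log H+bk\log N}{m-b}+b\log\rho+b^2\log^2N\right).
\]
The implied constant is absolute.
\end{thm}

\begin{proof}
Fix $x$ and $\epsilon$.

\emph{Step 1: Events that do not involve the primes.}
Assume the conclusions of Lemmas~\ref{lem:B} and~\ref{lem:C}. Assume also that $h$ maps at most $k_0$ elements of $T$ to each row. This fails with probability at most
\[
r\binom{k}{k_0}r^{-k_0}\le r\Big(\frac{ek}{rk_0}\Big)^{k_0}\le r2^{-k_0}\le\theta/5 .
\]
Finally, assume that no entry of $\bar Bx$ is within $\mu\epsilon$ of the rounding grid. The $J_0$ possible grids partition $3\mu\epsilon\Z$, so each entry excludes at most one value of $\xi$. Hence this fails with probability at most $2b/J_0=\theta/5$.

On the last event, the rounded vector $c$ equals the rounding of $\bar Bx$, whatever the noise. The loop therefore starts from
\[
c=\bar Bx+f,\qquad a=A\Omega x+f',\qquad \norm{f}_\infty,\ \norm{f'}_\infty\le\tau,
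\]
where $f$ depends neither on the noise nor on the primes.

\emph{Step 2: The evolution of $c$.}
The stopping rule, the pair $(\alpha,z)$ and the update $c\leftarrow c-\alpha z$ use only $c$ and deterministic parameters. We first study this recursion by itself.

Since $b+s\le2b$, we have $t\le Q$. Thus in every round
\begin{equation}\label{eq:round}
\norm{c/\alpha-z}_\infty\le\eta,\qquad \tau/\alpha\le\eta,\qquad \norm{z}_\infty\le Q .
\end{equation}
If $c_j=0$ then $z_j=0$. If $|c_j|=\norm{c}_\infty$ then $c_j/\alpha=\pm t$ is an integer, and so it equals $z_j$. Each round therefore strictly shrinks the support of $c$, and there are at most $2b$ rounds.

\emph{Step 3: Each round defines a rational point of $V$.}
In each round let $v^*$ be the unique point of $V$ with $Bv^*=z_B$. Start from $x'=x$, and update $x'\leftarrow x'-\alpha v^*$ at the end of the round. We show by induction that
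\begin{equation}\label{eq:inv}
x'\in V,\qquad c=\bar Bx'+f .
\end{equation}
If \eqref{eq:inv} holds at the start of a round, then $\norm{\bar Bx'/\alpha-z}_\infty\le2\eta$ by \eqref{eq:round}. By \eqref{eq:B},
\begin{equation}\label{eq:close}
\norm{v^*-x'/\alpha}_2\le2\kappa\eta .
\end{equation}
The rows of $C$ have norm at most $\mu$, so
\[
\norm{Cv^*-z_C}_\infty\le2\mu\kappa\eta+2\eta<\frac1{2D^2}\le\frac1{2L}.
\]
Lemma~\ref{lem:C} shows that the least integer $\ell\ge1$ with $\ell v^*\in\Z^d$ satisfies $\ell<L$. The vector $\ell(Cv^*-z_C)$ is then integral with entries smaller than one, so it is zero. Hence $\bar Bv^*=z$, and the update preserves \eqref{eq:inv}.

\emph{Step 4: The primes.}
The points $v^*$ of all rounds are determined by $x,\epsilon,B,C$ and $\xi$. They are therefore independent of the primes. In a given round put $w=\ell\,\Omega v^*\in\Z^n$. By \eqref{eq:B} and \eqref{eq:round}, $\norm{w}_\infty\le L\rho\kappa Q$.

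Call $p_i$ bad if, in some round, it divides $\ell$, or it divides $w_i$ while $w_i\ne0$. A non-zero integer $u$ has at most $\log|u|$ prime divisors. So some $p_i$ is bad with probability at most
\[
\frac{2bn\log(L^2\rho\kappa Q)}{J}.
\]
The constant $c_0$ enters the numerator only through $\log p_*=O(c_0\log N)$. The numerator is therefore at most $c_0N^{O(1)}$, with an absolute constant in the exponent. As $J=N^{c_0}$, a sufficiently large absolute $c_0$ makes the probability at most $\theta/5$.

Assume that no prime is bad. The five events assumed so far hold together with probability at least $1-\theta$, and none of them involves the noise.

\emph{Step 5: The algorithm finds $v^*$.}
We show by induction that $\hat x=x-x'$ and $a=A\Omega x'+f'$ at the start of each round. Given this, \eqref{eq:round} and \eqref{eq:close} imply
\[
\norm{a/\alpha-A\Omega v^*}_\infty\le2\mu\kappa\eta+\eta<\frac1{2D^2}.
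\]
Since $w$ is supported on $T$, the sum
\begin{equation}\label{eq:fraction}
(A\Omega v^*)_j=\sum_{i:\ h(i)=j,\ w_i\ne0}\frac{w_i}{\ell p_i}
\end{equation}
has at most $k_0$ terms, and its denominator is at most $D$. Distinct fractions with denominators at most $D$ differ by at least $1/D^2$. Thus $\phi=A\Omega v^*$.

Let $j=h(i)$. If $w_i=0$, no term of \eqref{eq:fraction} has $p_i$ in its denominator. If $w_i\ne0$, exactly one term has $p_i$ in its reduced denominator, and then so does the sum. Therefore $S$ is the support of $\Omega v^*$.

It follows that $v^*$ solves the linear system in the algorithm. Since $S\subseteq T$, every solution lies in $V$, where $B$ is injective. Hence $v=v^*$, and the induction continues.

\emph{Step 6: The error and the running time.}
When the loop ends, \eqref{eq:B} and \eqref{eq:inv} give
\[
\norm{x-\hat x}_2\le\kappa(\norm{c}_\infty+\tau)\le2\kappa\tau Q/\eta=K\epsilon,\qquad K=6\kappa J_0\mu Q/\eta .
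\]
From the definitions,
\begin{align*}
\log K&=O\big(b^2+b\log(1/\eta)\big), & \log(1/\eta)&=O(\log L+\log\rho+k_0\log N),\\
\log L&=O\Big(1+\frac{\log H+b\log N}{s'}\Big), & k_0&=O\Big(\frac k{m-b}+\log N\Big).
\end{align*}
Since $b/s'\le\min\{b,\,3m/(m-b)\}$, the stated bound follows.

The primes can be listed in time $N^{O(1)}$, and all parameters have polynomial bit length. On every input the loop has at most $2b$ rounds. Each round multiplies a common denominator of $c$ by at most $Q$ and does not increase $\norm{c}_\infty$. All numbers therefore keep polynomial bit length, and the scheme is efficient.
\end{proof}

\begin{rem}
The theorem also covers approximately cosparse signals. If $\norm{\tilde x-x}_2\le\epsilon'$ for some $x$ in the model, then samples of $\tilde x$ are samples of $x$ with additional noise at most $\epsilon'$. Running the decoder with noise level $\epsilon+\epsilon'$ gives $\norm{\hat x-\tilde x}_2\le K(\epsilon+\epsilon')+\epsilon'$.
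\end{rem}

\subsection{Guarantees for Frames, Filter Banks and Difference Operators}

We take $\theta=1/d$ in the next two corollaries. The first applies to integer frames and to banks of integer filters. The latter may be badly conditioned, a case that \cite{Giryes} set aside.

\begin{cor}[Operators with small integer entries]\label{cor:small}
Suppose that $n=O(d)$ and that the entries of $\Omega$ are integers of size $d^{O(1)}$. On the union of all $b$-dimensional subspaces $\ker\Omega_{T^C}$, the scheme achieves
\[
\log K=O\Big(\frac m{m-b}\,d\log d+b^2\log^2d\Big).
\]
This is $O(d\log d)$ for fixed $b$ and $m=b+1$. It is $O(d\log^2d)$ for $b\le\sqrt d$ and $m=2b$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} with $k=n$ and the height bound \eqref{eq:hadamard}.
\end{proof}

\begin{cor}[Difference operators]\label{cor:graph}
Let $\Omega$ be the difference operator of a simple graph on $d$ vertices. Consider signals that are constant on $b$ connected regions, with at most $k$ edges between different regions. The scheme achieves
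\[
\log K=O\Big(\frac{bk}{m-b}\log d+b^2\log^2d\Big).
\]
\end{cor}

\begin{proof}
Here $\rho=2$. The indicators of the regions form an orthogonal basis of $V\cap\Z^d$, so $H(V)\le d^{b/2}$. Now use $m/(m-b)\le b+1$ in Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}[Change of basis]\label{rem:basis}
Let $\Omega=\Omega_0\Gamma^{-1}$, where $\Gamma$ is rational and $\norm{\Gamma-I}_2\le1/2$. If $M_0$ is the sampler for $\Omega_0$, sample with $M_0\Gamma^{-1}/2$, decode for $\Omega_0$, and multiply the result by $2\Gamma$. The amplification grows by a factor of at most $3$, whatever the bit length of $\Gamma$.
\end{rem}

\section{Epilogue: Can Another Scheme Do Better?}\label{sec:lower}

In this section $\theta=1/2$. The examples with $b=1$ extend to any fixed $b$ by appending $b-1$ zero columns to $\Omega$.

\subsection{The Cost of the Zeros and the Cost of the Values}

We begin with a version of the packing argument of \cite{GPV}. It needs no assumption on the running time.

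\begin{lem}[Counting]\label{lem:count}
Let $\cal X$ be a set of integer vectors of norm at most $R$, where $R\ge1$. If one decoder recovers every element of $\cal X$ from $m$ samples with amplification $K$, then $(5KR)^m\ge|{\cal X}|/2$.
\end{lem}

\begin{proof}
Take $\epsilon=1/(3K)$ and round the samples to multiples of $2\epsilon$. There are at most $(5KR)^m$ outcomes. For some value of the random choices, the decoder succeeds on at least half of $\cal X$. Each of its outputs is within $1/3$ of at most one integer vector.
\end{proof}

\begin{prop}[Unconditional lower bounds]\label{prop:count}
\leavevmode
\begin{enumerate}
\item[(i)] For every $k\ge2$ there is an instance of Problem $\cal P$ with $d=k^2$, $n<2d$, $b=1$, $H=k$ and $\rho=2k$, on which every scheme has $\log K\ge(k\log k)/m-O(\log k)$.
\item[(ii)] Let $d$ be even. Consider all operators with $2d-1$ rows and entries in $\{0,\pm1,\pm2\}$, and their signals of manifold dimension one. A decoder that estimates $x$ or $\Omega x$, and receives no information on $\Omega$ besides the samples, has $\log K\ge d^2/(4m)-O(d)$.
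\end{enumerate}
\end{prop}

\begin{proof}
(i) Divide the coordinates into $k$ blocks of size $k$. Let $\Omega$ consist of the identity and of the $k-1$ differences between the sums of consecutive blocks. Let $\cal X$ contain the $k^k$ binary vectors with a single one in each block. For each of them $\Omega x$ has a support $T$ of size $k$, and $\ker\Omega_{T^C}$ is the line through $x$. Apply Lemma~\ref{lem:count} with $R=\sqrt k$.

(ii) Write $d=2t$, and let $\cal X$ contain the $2^{t^2}$ vectors
\[
x=(1,2,\dots,2^{t-1},a_1,\dots,a_t),\qquad a_j\in\{0,\dots,2^t-1\}.
\]
Each spans the solution set of $d-1$ equations. These are $x_{i+1}=2x_i$ for $i<t$, together with the binary expansions of the $a_j$ in terms of $x_1,\dots,x_t$. Let $\Omega$ be the identity stacked on these equations, so that $\Omega x=(x,0)$. The same decoder must serve all of $\cal X$. Apply Lemma~\ref{lem:count} with $R=2^t\sqrt d$.
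\end{proof}

For large $k$ and $2\le m\le k/\log k$, part (i) matches \eqref{eq:fixed} up to a constant factor. Part (ii) applies to any method that relies only on the rationality of the subspace. It also applies to any black box that estimates $\Omega x$ without access to $\Omega$, as in the first stage of \cite{Giryes}. For a fixed $m\ge2$, such methods need an exponent of order $d^2$, while Corollary~\ref{cor:small} gives $O(d\log d)$.

\subsection{The Cost of the Height}

The term $\log(H\rho)$ in \eqref{eq:fixed} does not decrease as $m$ grows. We show that efficient schemes cannot avoid it, using the LWE assumption \cite{Regev}. We take its normal form \cite{ACPS}, with a subexponential modulus as in \cite{BV}.

\begin{asm}[LWE]\label{asm}
There are a constant $0<\gamma<1$ and efficiently samplable distributions $\chi=\chi_\lambda$ on $\Z\cap[-\lambda,\lambda]$ with the following property. Let $q=2^{\lceil\lambda^\gamma\rceil}$ and let $t$ be polynomially bounded in $\lambda$. Draw $G\in\Z_q^{t\times\lambda}$ uniformly, $\sigma\sim\chi^\lambda$ and $e\sim\chi^t$. No probabilistic polynomial-time algorithm distinguishes $(G,\,G\sigma+e\bmod q)$ from a uniform pair with non-negligible advantage.
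\end{asm}

We identify $\Z_q$ with $\{0,\dots,q-1\}$. Lattice problems have been used before to prove hardness of sparse regression \cite{GVV} and of random number partitioning \cite{VV}. There the linear measurements are part of the instance. Here the scheme chooses them after seeing the operator.

\begin{thm}[The height term is necessary]\label{thm:height}
Let Assumption~\ref{asm} hold, and fix any efficient scheme for Problem $\cal P$. For every large $\lambda$ there is an instance with
\[
b=1,\qquad n,\,d,\,k=\Theta(\lambda\log\lambda),\qquad H,\,\rho\le q\lambda^{O(1)},
\]
on which the scheme, using $m=\lfloor\lambda/2\rfloor$ measurements, has $K>q^{1/3}$. In particular $\log K=\Omega(\log(H\rho))$, whereas the other two terms of \eqref{eq:fixed} are $O(\log^2\lambda)$.
\end{thm}

\begin{proof}
Let $l$ be the least integer with $2^{l-1}>\lambda^2$, and put $k=2\lambda l$. Write signals as $x=(x_0,u,w)\in\R\times\R^k\times\R^\lambda$. Divide $u$ into $2\lambda$ blocks of length $l$. To a block $(u_{j_0},\dots,u_{j_{l-1}})$ associate the linear form $-2^{l-1}x_0+\sum_i2^iu_{j_i}$. Collect these forms into two vectors $\sigma(x)$ and $\zeta(x)$ of length $\lambda$.

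For $G\in\Z_q^{\lambda\times\lambda}$, define the integer operator
\[
\Omega_Gx=\big(u,\ \ u-x_0\mathbf{1},\ \ w-G\sigma(x)+q\zeta(x)\big).
\]
Suppose that $x_0=1$, that $u$ is binary, and that the last block of $\Omega_Gx$ vanishes. Then $\Omega_Gx$ has exactly $k$ non-zero entries, and its zeros define the line through $x$. The height of this line and the row norms of $\Omega_G$ are at most $q\lambda^{O(1)}$. By the choice of $u$, the vectors $\sigma(x)$ and $\zeta(x)$ can be any integer vectors with entries in $[-\lambda^2,\lambda^2]$.

Suppose that, for infinitely many $\lambda$, the scheme has $K\le q^{1/3}$ on every $\Omega_G$. Given a pair $(G,g)$, run the following test. Draw the sampler $M$ for $\Omega_G$, put $\tilde x=(0,0,g)$, and round $M\tilde x$ to the nearest integer vector $y$. Decode $y$ with $\epsilon=\lambda^2$. Accept if $\norm{\hat x-\tilde x}_2\le2q^{1/3}\lambda^2$.

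If $(G,g)$ is an LWE pair, then $g=G\sigma+e-q\zeta$ for an integer vector $\zeta$ with $\norm{\zeta}_\infty\le\lambda^2$. So the model contains a signal $x=(1,u,g-e)$ with binary $u$. For large $\lambda$,
\[
\norm{x-\tilde x}_2\le\sqrt{1+k+\lambda^3}\le\lambda^2-1 .
\]
Hence $\norm{y-Mx}_\infty\le\epsilon$, and the test accepts with probability at least $1/2$.

If $g$ is uniform, condition on $G$ and on the random choices of the scheme. There are at most $(3q\sqrt\lambda)^m$ values of $y$. Each leads to acceptance for at most $(5q^{1/3}\lambda^2)^\lambda$ values of $g$. The acceptance probability is thus at most
\[
q^{-\lambda}(3q\sqrt\lambda)^{\lambda/2}(5q^{1/3}\lambda^2)^\lambda=\big(q^{-1/6}\lambda^{O(1)}\big)^\lambda=o(1).
\]
This contradicts Assumption~\ref{asm}.
\end{proof}

\subsection{The Cost of Sampling Without the Operator}

Call a scheme \emph{universal} if it draws $M$ without access to the operator. Its decoder does receive the operator. Standard Gaussian or Fourier sampling followed by an analysis algorithm is of this type.

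Let $\Omega_0$ be the 2D-DIF operator on square images with $d$ pixels. Let ${\cal F}_d$ be the family of operators $\Omega_0\Gamma^{-1}$, where $\norm{\Gamma-I}_2\le1/2$ and the entries of $\Gamma$ are ratios of integers with at most $d^2$ bits. The decoder is given $\Gamma$. The signals are the vectors $\Gamma u$, where $u$ is an image that is constant on each of two connected regions. They have manifold dimension two.

\begin{thm}[Transform domain sampling versus universal sampling]\label{thm:universal}
On ${\cal F}_d$, transform domain sampling efficiently achieves
\[
\log K=O\Big(\frac{d\log d}m\Big)\qquad\text{for }3\le m\le\frac d{\log d}.
\]
Let Assumption~\ref{asm} hold and put $\delta=\gamma/(1+\gamma)$. Every efficient universal scheme for the families ${\cal F}_d$ with $m\le d/(100\log d)$ has, for infinitely many $d$,
\[
\log K=\Omega\Big(\frac{d^{1+\delta}}{m\log d}\Big).
\]
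\end{thm}

The proof uses the lossy form of LWE \cite{GKPV}. Given $M$, we build a basis $\Gamma$ that appears independent of $M$, but in which most signals share their noisy samples with many others.

\begin{proof}
The upper bound follows from Corollary~\ref{cor:graph} and Remark~\ref{rem:basis}.

For the lower bound take a large $\lambda$. Let $d$ be the least square of a multiple of $3$ with $d\ge16\lambda\log q$. Then $\log q=\Theta(d^\delta)$. Put
\[
g=\Big\lfloor\frac d{100m\log d}\Big\rfloor\ge1,\qquad P=q^g .
\]
It suffices to show that $K>P/(4d)$ for all large $\lambda$. Suppose instead that $K\le P/(4d)$ for infinitely many $\lambda$.

\emph{The signals.}
We use the comb images of \cite{GPV}. The first column is $0$ and the last column is $1$. In the other columns, the rows repeat a pattern of three: a row of zeros, a row of arbitrary bits, and a row of ones. Each free pixel touches both combs, so every such image has two connected regions. For large $d$, the set ${\cal U}\subset\{0,1\}^d$ of these images has at least $2^{d/4}$ elements.

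\emph{The challenge.}
By a hybrid argument over the rows, a uniform $Z\in\Z_q^{mg\times d}$ is indistinguishable from
\begin{equation}\label{eq:lossy}
Z=\Sigma G^{\top}+E\bmod q,
\end{equation}
where $G\in\Z_q^{d\times\lambda}$ is uniform and the entries of $\Sigma$ and $E$ are drawn from $\chi$. We build a test that tells the two cases apart.

\emph{The basis.}
Draw $M$. Find a set $\Lambda$ of linearly independent columns such that $M=M_\Lambda R$ and all entries of $R$ are at most $2$ in magnitude. To do so, start from any column basis, and exchange a column whenever a coefficient exceeds $2$ in magnitude. Each exchange more than doubles the volume of the basis, so there are polynomially many exchanges. The columns of $R$ indexed by $\Lambda$ form the identity. Denote the remaining columns by $R'$.

Divide the rows of $Z$ into $m$ groups of size $g$, and read each group as digits in base $q$. This gives a matrix with $m$ rows and entries in $\{0,\dots,P-1\}$. Let $W$ consist of its first $|\Lambda|$ rows.

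Define $\Theta\in\{0,\dots,P-1\}^{d\times d}$ as follows. Its rows outside $\Lambda$ form a uniformly random matrix $\Theta'$. Its rows in $\Lambda$ form the matrix
\[
\Theta''=W-\lfloor Y\rfloor\bmod P,\qquad\text{where }Y=2dPR+R'\Theta'.
\]
Set $\Gamma=I+\Theta/(2dP)$. Since $\norm{\Theta}_2\le dP$, this defines a member of ${\cal F}_d$. The entries of $Y$ are at most $6dP$ in magnitude. Therefore
\begin{equation}\label{eq:RG}
2dP\,R\Gamma=Y+\Theta''=W+PX+F,
\end{equation}
where $F=Y-\lfloor Y\rfloor$ has entries in $[0,1)$, and $X$ is an integer matrix with entries at most $8d$ in magnitude.

\emph{The test.}
Draw $u$ uniformly from $\cal U$, and put
\[
x=2dP\,\Gamma u,\qquad y=M_\Lambda(W+PX)u .
\]
By \eqref{eq:RG}, $\norm{y-Mx}_\infty\le\norm{Fu}_2\le d^2$. Decode $y$ with $\epsilon=d^2$, and accept if $\norm{\hat x-x}_2\le dP/4$.

If $Z$ is uniform then so is $W$. In that case $\Theta$ is uniform and independent of the random choices of the scheme. The guarantee of the scheme applies, and it covers all noise vectors. Since $K\epsilon\le dP/4$, the test accepts with probability at least $1/2$.

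Now let $Z$ be as in \eqref{eq:lossy}, and condition on everything except $u$. The vector $y$ is determined by the integer vectors $Zu$ and $Xu$. In turn, $Zu$ is determined by $G^{\top}u\bmod q$, by $Eu$, and by $\lfloor Zu/q\rfloor$. The number of possible values of $y$ is thus at most
\[
q^\lambda\,(2\lambda d+1)^{mg}\,d^{mg}\,(16d^2+1)^m\le2^{d/16}d^{6mg}\le2^{d/8}.
\]
Different images $u$ give signals at distance at least $dP$. So each value of $y$ leads to acceptance for at most one $u$, and the test accepts with probability at most $2^{-d/8}$. This contradicts Assumption~\ref{asm}.
\end{proof}

In particular, to match the exponent $O(d\log d)$ of three measurements of the form \eqref{eq:M}, an efficient universal scheme needs $\Omega(d^\delta/\log^2d)$ measurements.

\section{Discussion and Conclusion}\label{sec:conc}

Transform domain samples can exploit a small manifold dimension, provided that they are used to locate the zeros of $\Omega x$. The operator then supplies the values through a linear system. For integer operators and fixed $b$, both leading terms of the resulting noise exponent are necessary in the worst case, one of them under Assumption~\ref{asm}. Under the same assumption, an efficient analysis algorithm cannot in general make up for a sampler that ignores the operator.

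The results have limits. They concern high-precision measurements, as the lower bounds require, and they do not contradict the experiments of \cite{Giryes} with $\ell_1$-minimization. The guarantee holds for each signal with high probability, and we do not know whether the same exponent can be achieved for all signals at once. For growing $b$, we have not shown that the factor $b$ multiplying $k$ in \eqref{eq:main}, or the term $b^2\log^2N$, is needed. Finally, the method uses the arithmetic of $\Omega$, so efficient recovery near the manifold dimension for an operator with generic real entries remains open.

\end{document}
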